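\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\XX}{\mathscr{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\htop}{\mathsf{H}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\vphi}{\varphi}
\newcommand{\wh}{\widehat}
\newcommand{\proofstep}[1]{\smallskip\noindent$\boldsymbol{#1^o}$.}

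\title{A Short Proof of Near-Optimal Estimation under Shift-Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why is a signal that obeys an unknown linear recurrence of order $s$ almost as easy to denoise as an $s$-sparse vector? Ostrovskii proved that a tractable estimator recovers it from $n$ noisy samples with squared error $O(s\log(en)+\log(\delta^{-1}))\cdot\log^2(es)\cdot\log(en/s)$ at confidence $1-\delta$. We give a short, self-contained proof of this theorem, for the same estimator. We keep a negative quadratic term in the least-squares inequality and round the spectrum of the filter at random. The error is then bounded by Parseval's identity, a Chernoff bound and a union bound. The argument also removes the factor $\log^2(es)$, whose necessity Ostrovskii left open.
\end{abstract}

\section{Introduction}

This paper concerns the following question, which goes back to A.~Nemirovski (see~\cite{O}).
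\begin{quote}
\emph{How accurately can an efficient procedure denoise a solution of a linear difference equation, when only the order of the equation is known?}
\end{quote}
Let $\bC(\bZ)$ denote the complex sequences indexed by $\bZ$, and let $(\Delta x)_t=x_{t-1}$. A finite-dimensional subspace $X\subset\bC(\bZ)$ is \emph{shift-invariant} (an SIS) if $\Delta X\subseteq X$; since $\Delta$ is injective, this means $\Delta X=X$. The SIS of dimension $s$ are the solution spaces of homogeneous linear difference equations of order $s$ with constant coefficients. We write $\XX_s$ for their union. A signal $x\in\XX_s$ is observed on an interval of integers as
\[
y_t=x_t+\sigma\xi_t,
\]
where the real and imaginary parts of the $\xi_t$ are independent $\mathcal N(0,1)$ variables. Throughout,
\[
[n]_\pm:=\{-n,\dots,n\},\qquad N:=2n+1,\qquad n\ge1,\qquad 1\le s\le N,\qquad 0<\delta<1,
\]
and $\|u\|_{n,2}^2:=\sum_{|t|\le n}|u_t|^2$. The minimax risk $\Risk^\star_{n,\delta}(\XX_s)$ is the infimum of those $\varepsilon$ for which some estimator $\wh x$, based on $(y_t)_{|t|\le n}$, has $\frac1N\|\wh x-x\|_{n,2}^2\le\varepsilon$ with probability at least $1-\delta$ for each $x\in\XX_s$.

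\paragraph{Baseline: sparse signals.}
The $N$-periodic signals with $s$ nonzero Fourier coefficients belong to $\XX_s$. Hence the classical lower bound for sparse vectors applies (see~\cite[Eq.~(6)]{O}): for $\delta$ below an absolute constant,
\begin{equation}\label{eq:lower}
\Risk^\star_{n,\delta}(\XX_s)\gtrsim\frac{\sigma^2}{N}\big(s\log(eN/s)+\log(\delta^{-1})\big).
\end{equation}
Sparse recovery methods come close to this rate for sums of sinusoids with well-separated frequencies~\cite{TBR}.

\paragraph{Adaptive filters.}
A finitely supported sequence $\vphi$ is a \emph{reproducing filter} for $X$ if $\vphi*x=x$ for every $x\in X$. Juditsky and Nemirovski~\cite{JN} avoided separation assumptions by fitting a filter $\wh\vphi$ to the data and returning $\wh\vphi*y$. A least-squares version of this idea~\cite{HJNO} handles all of $\XX_s$, with a risk bound quadratic in $s$. Ostrovskii~\cite{O} made the dependence on $s$ nearly linear. For $\vphi$ supported on $[n]_\pm$, call \emph{spectrum} the vector $a(\vphi)$ of values of $\vphi(z)=\sum_\tau\vphi_\tau z^{-\tau}$ at the $N$th roots of unity. His estimator is given by the second-order cone program
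\begin{equation}\label{eq:est}
\wh\vphi\in\operatorname*{Argmin}_{\vphi:\ a(\vphi)\in\cA}\|\vphi*y-y\|_{n,2},
\qquad
\cA:=\{a\in\bC^N:\ \|a\|_\infty\le1,\ \|a\|_1\le2s\}.
\end{equation}
It uses the observations on $[2n]_\pm$ to estimate $x$ on the ``core'' $[n]_\pm$. His main theorem~\cite[Thm.~3.1]{O} says that for $s\le n+1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\|\wh\vphi*y-x\|_{n,2}^2\le36\,\sigma^2\big(s\log N+2s+\log(\delta^{-1})\big)\log^2(e^4s).
\end{equation}
Running the estimator at several scales then bounds the minimax risk, with one more logarithm.

\paragraph{Towards a shorter proof.}
The only earlier proof of~\eqref{eq:old} known to us is that of~\cite{O}. It bounds two suprema over the feasible filters, those of $\Re\langle\xi,\vphi*\xi\rangle$ and of $\|\vphi*\xi\|^2$ on the core. Both bounds involve the operator norm of convolution with $\vphi$, which the constraints do not directly control. The proof therefore describes the extreme points of $\cA$, embeds the convolution in a circulant matrix on a finer frequency grid, and estimates several sums of Dirichlet kernels.

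We bound a single supremum, of an expression of the type $4\Re\langle\xi,A\xi\rangle-\|A\xi\|^2$. This is at most $4\|\xi\|^2$ for \emph{every} matrix $A$, so its upper tail can be estimated without knowing $\|A\|_\op$. None of the three steps just listed is then needed.

\subsection{Our results and organization of the paper}

\begin{theorem}[Summary of Theorem~\ref{th:core} and Corollary~\ref{cor:full}]\label{th:intro}
For every $x\in\XX_s$, with probability at least $1-\delta$, the estimator~\eqref{eq:est} satisfies
\[
\|\wh\vphi*y-x\|_{n,2}^2\lesssim\sigma^2\big(s\log(eN/s)+\log(\delta^{-1})\big).
\]
Moreover, an estimator that solves $O(\log(eN/s))$ programs of the form~\eqref{eq:est} attains
\begin{equation}\label{eq:minimax}
\Risk^\star_{n,\delta}(\XX_s)\lesssim\frac{\sigma^2}{N}\big(s\log(eN/s)+\log(\delta^{-1})\big)\log(eN/s).
\end{equation}
\end{theorem}

The detailed statements imply~\cite[Thm.~3.1 and Cor.~3.1]{O} with their numerical constants, as well as the variant with generic constraints~\cite[Thm.~1.2]{O}. No result of~\cite{O} is used in the proofs. We do not revisit its extensions to one-sided filtering and to detection.

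\paragraph{Sources of the ideas.}
The estimator, the Christoffel filter of Section~\ref{sec:filter} and the multiscale scheme are taken from~\cite{O}. The observation that the bias $\wh\vphi*x-x$ stays in $X$ is used in~\cite{HJNO,O}. Keeping a negative quadratic term is the ``offset'' method; see Liang, Rakhlin and Sridharan~\cite{LRS} and, for Gaussian quadratic forms, Bellec~\cite{Bellec}. Random sparsification is due to Maurey~\cite{Pisier}. It is combined with weights on sparsity patterns in~\cite{RT}, and applied to the aggregation of affine estimators in~\cite{DRXZ,Bellec,Peng}. The bounds in the last three papers depend on the operator norms of the candidate estimators. Our contribution is to combine these tools so that the operator norm of the fitted filter never appears.

\paragraph{Paper organization.}
Section~\ref{sec:filter} exhibits a feasible reproducing filter. The statistical guarantees are stated in Section~\ref{sec:stat} and proved in Section~\ref{sec:proofs}.

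\subsection{Notation}

\paragraph{Vectors, matrices.}
We write $A^\htop$ for the adjoint, $\langle u,v\rangle=u^\htop v$, and $\|\cdot\|$ for the Euclidean norm. The Frobenius and operator norms are $\|\cdot\|_\sF$ and $\|\cdot\|_\op$, the semidefinite order is $\preceq$, and $\|b\|_0$ counts the nonzero entries of $b$. All projectors are orthogonal. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

\paragraph{Filters and spectra.}
Let $\bC_n(\bZ)$ be the sequences supported on $[n]_\pm$, and $(\vphi*u)_t=\sum_\tau\vphi_\tau u_{t-\tau}$. Let $\bT$ be the unit circle and $\bT_n=\{w:w^N=1\}$. The spectrum $a=(\vphi(w))_{w\in\bT_n}$ of $\vphi\in\bC_n(\bZ)$ is $\sqrt N$ times its unitary discrete Fourier transform. Thus
\[
\vphi_\tau=\frac1N\sum_{w\in\bT_n}a_ww^\tau\quad(|\tau|\le n),\qquad N\|\vphi\|^2=\|a\|^2.
\]

\section{A feasible reproducing filter}\label{sec:filter}

The filter below is the one constructed in~\cite[Sec.~2.1]{O}. We verify its properties in the time domain, where repeated characteristic roots need no separate treatment.

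\begin{proposition}\label{prop:filter}
Every $s$-dimensional SIS $X$ has a reproducing filter $\vphi^X\in\bC_n(\bZ)$ such that $0\le\vphi^X(z)\le1$ on $\bT$ and $a(\vphi^X)\in\cA$.
\end{proposition}

\begin{proof}
Let $\Pi=(\Pi_{jk})_{j,k=0}^n$ be the projector onto $\{(x_0,\dots,x_n):x\in X\}$, and put
\[
\vphi^X_\tau:=\frac1{n+1}\sum_{j-k=\tau}\Pi_{jk}.
\]
By shift-invariance, $\Pi$ fixes every block of $n+1$ consecutive values of $x\in X$. So $x_t=\sum_k\Pi_{jk}x_{t-j+k}$ for all $t$ and $j$, and averaging over $j$ gives $x=\vphi^X*x$. For $z\in\bT$ and $v=(z^k)_{k=0}^n$ we have $\vphi^X(z)=\|\Pi v\|^2/\|v\|^2\in[0,1]$. Hence $\|a(\vphi^X)\|_1=N\vphi^X_0=\frac N{n+1}\tr\Pi\le2s$.
\end{proof}

\section{Statistical guarantees}\label{sec:stat}

\subsection{Estimation on the core}

\begin{theorem}\label{th:core}
Let $x\in\XX_s$. With probability at least $1-\delta$, every solution of~\eqref{eq:est} satisfies
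\begin{equation}\label{eq:core}
\|\wh\vphi*y-x\|_{n,2}^2\le64\,\sigma^2\big(s\log(N/s)+4s+\log(\delta^{-1})\big).
\end{equation}
\end{theorem}

\paragraph{Discussion.}
Since $36\log^2(e^4s)\ge576$, the bound~\eqref{eq:core} implies~\eqref{eq:old} term by term. It also answers a question raised in~\cite[Sec.~3.1]{O}: the factor $\log^2(e^4s)$ comes from the analysis and not from the estimator. Indeed, the order of~\eqref{eq:core} is optimal. The interval $[2n]_\pm$ meets each residue class modulo $N$ at most twice, so the periodic signals behind~\eqref{eq:lower} give the same lower bound on the core, with $\sigma^2$ halved.

\medskip
In~\cite[Thm.~1.2]{O} the constraints have generic constants, and a feasible reproducing filter is assumed to exist. That statement is contained in the case $\sR_1\asymp s$, $\sR_\infty\asymp1$ of the next one.

\begin{theorem}\label{th:generic}
Replace $\cA$ in~\eqref{eq:est} with $\{a:\|a\|_\infty\le\sR_\infty,\ \|a\|_1\le\sR_1\}$. Suppose that some feasible filter reproduces an $s$-dimensional SIS containing $x$, and let $\rho:=\max\{1,\sR_\infty,\sR_1/(2s)\}$. Then, with probability at least $1-\delta$,
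\[
\|\wh\vphi*y-x\|_{n,2}^2\lesssim\rho^2\sigma^2\big(s\log(eN/s)+\log^2(es)\log(\delta^{-1})\big).
\]
\end{theorem}

\subsection{Estimation on the full domain}

Let $y$ be observed on an interval $J$. Call $h+[m]_\pm$ a \emph{core} of half-width $m$ if $h+[2m]_\pm\subseteq J$. Given a list of cores, solve~\eqref{eq:est} for each of them, with $m$ in place of $n$ and the data shifted by $h$. Let $\wh x_t$ be the estimate from the first core containing $t$, and let $\wh x_t=y_t$ if there is none.

\begin{corollary}\label{cor:full}
Let $x\in\XX_s$. If $K\ge0$ cores with half-widths in $[s,n]$ cover all but at most $6s$ points of $J$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:full}
\sum_{t\in J}|\wh x_t-x_t|^2\le64(K+1)\,\sigma^2\Big(s\log(N/s)+4s+\log\frac{K+1}{\delta}\Big).
\end{equation}
For $J=[n]_\pm$ there is such a cover with $K\lesssim\log(eN/s)$, and~\eqref{eq:minimax} follows.
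\end{corollary}

\begin{remark}
The estimator of~\cite[Cor.~3.1]{O} is of this form, with $J=[2n]_\pm$ and $K+1=2\log_3(n/s)\le N$. For it, the right-hand side of~\eqref{eq:full} is at most $128\,\sigma^2(2s\log N+4s+\log(\delta^{-1}))\log_3(n/s)$. This is below the bound $80\,\sigma^2(s\log N+3s+\log(\delta^{-1}))\log^2(e^4s)\log_3(n/s)$ stated there.
\end{remark}

\begin{remark}
The bound~\eqref{eq:minimax} on the minimax risk persists if estimators must take values in $\XX_s$. Moving $\wh x$ to an almost nearest point of $\XX_s$ at most doubles $\|\wh x-x\|_{n,2}$, up to an arbitrarily small amount. As in~\cite{O}, tractability refers to $\wh x$ itself.
\end{remark}

\section{Proofs of the statistical results}\label{sec:proofs}

\paragraph{Preliminaries.}
Rescaling $y$ does not change $\wh\vphi$. We may therefore assume $2\sigma^2=1$ and multiply the final bounds by $2\sigma^2$. The noise $\zeta:=\sigma\xi$ then has a unitarily invariant law, and the $|\zeta_t|^2$ are independent exponential variables of mean one.

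All vectors and matrices are indexed by $[2n]_\pm$. Let $R$ set to zero the coordinates outside $[n]_\pm$. If $\vphi\in\bC_n(\bZ)$ has spectrum $a$, define the square matrix $T_a$ by $T_au:=R(\vphi*u)$. Then
\[
T_a=\sum_{w\in\bT_n}a_wD_w,\qquad\text{where}\quad(D_wu)_t:=\frac{\mathbf 1\{|t|\le n\}}N\sum_{|\tau|\le n}w^\tau u_{t-\tau}.
\]
We need three facts about these matrices:
\begin{equation}\label{eq:facts}
\tr T_a=\sum_wa_w,\qquad\|T_a\|_\sF=\|a\|,\qquad\sum_wD_w^\htop D_w\preceq I.
\end{equation}
The first two hold because each of the $N$ rows with $|t|\le n$ lists the coefficients of $\vphi$, with $\vphi_0$ on the diagonal. For the third, Parseval's identity gives $\sum_w|(D_wu)_t|^2=\frac1N\sum_{|\tau|\le n}|u_{t-\tau}|^2\le\frac1N\|u\|^2$ for each of these $N$ values of $t$.

Our probabilistic tool is a variant of the usual Chernoff bound for Gaussian quadratic forms (cf.~\cite{LM,Bechar}). It allows the largest eigenvalue and the Frobenius norm to be read from two different majorants.

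\begin{lemma}\label{lem:quad}
Let $M,S$ be Hermitian matrices with $M\preceq S$ and $M\preceq cI$, where $c>0$. For any $\ell>0$, with probability at least $1-e^{-\ell}$,
\[
\zeta^\htop M\zeta\le\tr S+\frac{\|S\|_\sF^2}{2c}+2c\ell.
\]
\end{lemma}

\begin{proof}
By unitary invariance, assume that $M$ is diagonal. Put $u_j:=\min\{S_{jj},c\}/(2c)$. Then $M_{jj}/(2c)\le u_j\le\frac12$ and $|u_j|\le|S_{jj}|/(2c)$. Since $-\log(1-u)\le u+u^2$ for all $u\le\frac12$,
\[
\log\bE\exp\Big(\frac{\zeta^\htop M\zeta}{2c}\Big)\le-\sum_j\log(1-u_j)\le\frac{\tr S}{2c}+\frac{\|S\|_\sF^2}{4c^2}.
\]
Now apply Markov's inequality.
\end{proof}

Finally, define the offset functional
\begin{equation}\label{eq:Gamma}
\Gamma(v):=4\Re\langle\zeta,v\rangle-\|v\|^2=4\|\zeta\|^2-\|v-2\zeta\|^2.
\end{equation}

\subsection{A uniform bound over the feasible filters}

\begin{proposition}\label{prop:uniform}
Let $P$ be a fixed projector of rank at most $s$, and $Q:=I-P$. For any $\ell>0$, with probability at least $1-e^{-\ell}$,
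\[
\max_{a\in\cA}\Gamma(QT_a\zeta)\le24s\log(2N/s)+60s+12\ell.
\]
\end{proposition}

\begin{proof}
Let $\cB$ be the set of spectra whose entries take the five values $0$ and $\pm1\pm i$. For $b\in\cB$ put
\[
q_b:=\Gamma(QT_b\zeta)+\zeta^\htop V_b\zeta,\qquad V_b:=\sum_w|b_w|^2D_w^\htop D_w.
\]
We first bound all the $q_b$, and then bound $\Gamma(QT_a\zeta)$ by an average of them.

\proofstep{1}
Fix $b\in\cB$ and let $m=\|b\|_0$. By~\eqref{eq:facts}, $0\preceq V_b\preceq2I$ and $\tr V_b=\|T_b\|_\sF^2=2m$, whence $\|V_b\|_\sF^2\le4m$. Write $q_b=\zeta^\htop M\zeta$ with $M$ Hermitian. By~\eqref{eq:Gamma}, $M\preceq6I$. Dropping the term $-\|QT_b\zeta\|^2$ shows that also $M\preceq S:=2(QT_b+T_b^\htop Q)+V_b$. Here
\begin{align*}
\tr S&\le4|\tr T_b|+4\|P\|_\sF\|T_b\|_\sF+2m\le4\sqrt2\,m+4\sqrt{2sm}+2m\le12m+2s,\\
\|S\|_\sF^2&\le\big(4\sqrt{2m}+2\sqrt m\big)^2\le60m.
\end{align*}
By Lemma~\ref{lem:quad}, $q_b\le17m+2s+12\ell_b$ except with probability $e^{-\ell_b}$. Choose $\ell_b:=\ell+2s+m\log(2N/s)$, so that
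\[
\sum_{b\in\cB}e^{-\ell_b}=e^{-\ell-2s}\Big(1+4\cdot\frac s{2N}\Big)^N\le e^{-\ell}.
\]
Thus, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:all-b}
q_b\le\big(17+12\log(2N/s)\big)\|b\|_0+26s+12\ell\qquad\text{for all }b\in\cB.
\end{equation}

\proofstep{2}
Fix $\zeta$ satisfying~\eqref{eq:all-b}, and fix $a\in\cA$. Draw $b\in\cB$ with independent entries as follows. With probability $1-|a_w|$, let $b_w=0$. Otherwise, let $b_w$ be one of the points $\pm1\pm i$, chosen at random with mean $a_w/|a_w|$; this is possible because their convex hull contains $\bT$. Then $\bE_b\,b=a$ and $\bE_b\|b\|_0=\|a\|_1\le2s$. By independence,
\[
\Gamma(QT_a\zeta)=\bE_b\,\Gamma(QT_b\zeta)+\sum_w\bE_b|b_w-a_w|^2\,\|QD_w\zeta\|^2\le\bE_b\,q_b,
\]
where we used $\bE_b|b_w-a_w|^2\le\bE_b|b_w|^2$ and $\|Q\|_\op\le1$. Averaging~\eqref{eq:all-b} over $b$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:core}}

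Let $X$ be an $s$-dimensional SIS containing $x$, let $P$ be the projector onto $RX$, and let $Q=I-P$. Write $\wh a:=a(\wh\vphi)$ and $T:=T_{a(\vphi^X)}$, with $\vphi^X$ from Proposition~\ref{prop:filter}. We must bound the squared norm of the error $\eta:=T_{\wh a}y-Rx$.

\proofstep{1}
The residual of $\wh\vphi$ on the core is $\eta-R\zeta$. That of $\vphi^X$ is $T\zeta-R\zeta$, because $Tx=Rx$. Since $\vphi^X$ is feasible,
\[
\|\eta\|^2-2\Re\langle\zeta,\eta\rangle\le\|T\zeta\|^2-2\Re\langle\zeta,T\zeta\rangle.
\]
Doubling this inequality and using $\Gamma(\eta)=\Gamma(P\eta)+\Gamma(Q\eta)$, we get
\[
\|\eta\|^2\le2\|T\zeta\|^2-4\Re\langle\zeta,T\zeta\rangle+\Gamma(P\eta)+\Gamma(Q\eta).
\]
Here $\Gamma(P\eta)=4\Re\langle P\zeta,P\eta\rangle-\|P\eta\|^2\le4\|P\zeta\|^2$. By shift-invariance, $\eta-T_{\wh a}\zeta=R(\wh\vphi*x-x)$ lies in $RX$, so $Q\eta=QT_{\wh a}\zeta$. Therefore
\begin{equation}\label{eq:basic}
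\|\eta\|^2\le\zeta^\htop M\zeta+\Gamma(QT_{\wh a}\zeta),\qquad M:=4P+2T^\htop T-2(T+T^\htop).
\end{equation}

\proofstep{2}
The matrix $M$ is not random. By~\eqref{eq:facts}, $|\tr T|\le2s$ and $\|T\|_\sF^2\le2s$. By Parseval's identity on $\bT$, $\|T\|_\op\le\max_\bT|\vphi^X|\le1$. Hence
\begin{equation}\label{eq:M}
\tr M\le16s,\qquad\|M\|_\sF^2\le\big(4\sqrt s+6\sqrt{2s}\big)^2\le160s,\qquad M\preceq10I.
\end{equation}
Lemma~\ref{lem:quad} with $S=M$ gives $\zeta^\htop M\zeta\le24s+20\ell$ with probability at least $1-e^{-\ell}$. Proposition~\ref{prop:uniform} bounds the other term in~\eqref{eq:basic}. Take $\ell=\log(2/\delta)$ and restore the scale. With probability at least $1-\delta$,
\[
\|\wh\vphi*y-x\|_{n,2}^2\le2\sigma^2\big(24s\log(2N/s)+84s+32\log(2/\delta)\big).
\]
This implies~\eqref{eq:core}, since $168+112\log2<256$.\qed

\subsection{Proof of Theorem~\ref{th:generic}}

Let $\vphi^X$ now be the reproducing filter from the hypothesis. Inequality~\eqref{eq:basic} is unchanged. All feasible spectra lie in $\rho\cA$, and $\Gamma(\rho v)\le\rho\,\Gamma(v)$ as $\rho\ge1$. So $\Gamma(QT_{\wh a}\zeta)$ obeys the bound of Proposition~\ref{prop:uniform} multiplied by $\rho$.

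The hypothesis bounds $\vphi^X$ only on $\bT_n$, so for this one filter we interpolate, as in~\cite[App.~B]{O}. Given $z\in\bT$, list $\bT_n$ as $w_1,\dots,w_N$ by increasing angular distance $\theta_j\in[0,\pi]$ from $z$. Then $\theta_j\ge(j-1)\pi/N$, so $N\sin(\theta_j/2)\ge j-1$. Summing a geometric series, we get
\[
\Big|\frac1N\sum_{|\tau|\le n}(w_j/z)^\tau\Big|\le\min\Big\{1,\frac1{N\sin(\theta_j/2)}\Big\}\le\frac2j.
\]
Since $a(\vphi^X)\in\rho\cA$, it follows that
\[
|\vphi^X(z)|\le\sum_{j=1}^N\frac2j\,|\vphi^X(w_j)|\le\rho\sum_{j=1}^{2s}\frac2j\le\rho L,\qquad L:=2\log(2es).
\]
Thus $\|T\|_\op\le\rho L$, while $|\tr T|\le2\rho s$ and $\|T\|_\sF^2\le2\rho^2s$. The three bounds in~\eqref{eq:M} become $16\rho^2s$, $160\rho^4L^2s$ and $10\rho^2L^2I$. Lemma~\ref{lem:quad} gives $\zeta^\htop M\zeta\le\rho^2(24s+20L^2\ell)$ with probability at least $1-e^{-\ell}$. To finish, take $\ell=\log(2/\delta)$ and note that $L^2\asymp\log^2(es)\lesssim s$.\qed

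\subsection{Proof of Corollary~\ref{cor:full}}

Shifts of $x$ belong to $\XX_s$, so Theorem~\ref{th:core} applies on each core with failure probability $\delta/(K+1)$. For the uncovered points, apply Lemma~\ref{lem:quad} with $c=1$ and $M=S$ the projector onto these coordinates. With the same failure probability, they contribute at most $\sigma^2(18s+4\log\frac{K+1}\delta)$. Adding the $K+1$ bounds gives~\eqref{eq:full}.

Now let $J=[n]_\pm$. If $n<2s$, take $K=0$. Otherwise take the cores $[n-3m_k,\,n-m_k]$ and their reflections about the origin, where
\[
m_k:=\min\{3^ks,\lfloor n/2\rfloor\},\qquad0\le k\le\lceil\log_3(n/(2s))\rceil.
\]
The half-widths increase from $s$ to $\lfloor n/2\rfloor\ge n/3$, and $m_{k+1}\le3m_k$. So these cores cover $[n-s]_\pm$ and leave $2s$ points. In both cases $\log(K+1)\le K\lesssim\log(eN/s)$, and~\eqref{eq:full} yields~\eqref{eq:minimax}.\qed

\end{document}
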